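# How Many Coordinates Can SLAMB Skip? Limits of Sparse Momentum Synchronization on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

SLAMB (Xu et al., 2023) averages a random subset of the momentum coordinates across nodes, after which each node takes a layer-normalized step. We determine how sparse this subset can be in the worst case, when $n\ge3$ nodes hold different smooth objectives with bounded gradients. We consider a layer of $p$ parameters, a constant learning rate and no weight decay.

With fixed momentum, convergence holds until the expected number of skipped coordinates reaches $\frac12\ln p-\frac12\ln\ln p$, up to an additive term independent of $p$, and fails beyond that point. The convergence theorem published for SLAMB is false as stated. The threshold depends on the normalization: it is $\Theta(\sqrt p)$ for Muon-type steps on square matrices and exactly $np/(2n-2)$ for sign steps.

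Tuning the momentum to the horizon $T$ restores convergence at a polynomial cost. Without staleness decay, the best achievable average gradient norm changes from $\Theta(T^{-1/2})$ to $\Theta(T^{-1/3})$ across the threshold. In that setting, at densities up to $1/2$ and for large $T$, no shared mask rule, including Top-$k$, improves SLAMB by more than a constant factor over random masks.

## 1. Introduction

Large-batch training relies on normalized optimizers such as LAMB (You et al., 2020), and its communication cost invites sparsification. SLAMB (Xu et al., 2023) combines the two. Each momentum coordinate is averaged with probability $k$, and the other coordinates keep their local values. With $k=0.1$, SLAMB matches the accuracy of LAMB on BERT and Swin Transformer. Theorem 4.1 of that paper asserts that it also has the convergence rate of LAMB, without assuming that the local objectives agree.

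The two extremes of this design are understood. At $k=1$ the method is centralized and converges. At $k=0$ it averages locally normalized steps, which is known to fail on heterogeneous data (Chen et al., 2020a;b). We locate the transition between them and find the best rate on each side. Table 1 summarizes the thresholds.

*Table 1. Expected number of coordinates per step that can be skipped in a layer of size $p$, for $n\ge3$ heterogeneous nodes and fixed momentum.*

| Normalization | Example | Threshold |
|---|---|---|
| Coordinate-wise sign | Signum | $\frac{n}{2n-2}\,p$ |
| Polar factor of a square matrix | Muon | $\Theta(\sqrt p)$ |
| Layer-wise Euclidean norm | SLAMB | $\frac12\ln p-\frac12\ln\ln p\pm O(1)$ |

We make three contributions.

- **Thresholds.** We prove both sides of each entry in Table 1. The result for SLAMB covers its second moment, masked trust ratios, staleness rescaling and periodic model averaging. The hard instances have exact gradients, so larger batches do not help.
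- **Optimal tuned rates.** With the best constant learning rate and momentum, the average gradient norm is $\Theta(T^{-1/2})$ below the threshold and $\Theta(T^{-1/3})$ above it. For SLAMB these lower bounds assume no staleness decay ($\beta_3=1$), as does the analysis of Xu et al.
- **A lower bound for all shared masks.** Xu et al. leave Top-$k$ selection for future work. With fixed momentum, SLAMB fails under every shared rule that always skips at least one coordinate. For $k\le1/2$, $\beta_3=1$ and $T\ge p/k^2$, the best tuned error over all rules that send $kp$ coordinates is $\Theta((\sqrt p/(kT))^{1/3})$. Random subsets attain it.

## 2. Related Work

**Large Batch Training and Sparse Momentum.** 1-bit LAMB (Li et al., 2022) combines LAMB with quantization. Sparse communication of momentum appears in Lin et al. (2018) and Peng et al. (2024). The sign and polar steps studied here come from Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024). Our upper bounds use the standard momentum tracking argument for normalized methods (Cutkosky & Mehta, 2020).

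**Averaging Nonlinear Updates.** The closest earlier results are non-convergence results for sign aggregation (Chen et al., 2020a), local AMSGrad (Chen et al., 2020b) and local Muon (Takezawa et al., 2025). From this line we borrow the device of letting many small gradients outvote one large gradient. In those examples no averaging precedes the nonlinearity. More recently, Belilovsky et al. (2026) study how nonlinear local optimizers affect scaling with the number of replicas, and Smirnova & Kravatskiy (2026) give negative results for sign-compressed Muon. We know of no earlier result that determines how much synchronization before normalization is enough.

**Lower Bounds for Compressed Communication.** For zero-respecting methods with shared random sparsification, Huang et al. (2022) prove a gradient norm lower bound of order $(kT)^{-1/2}$. That bound covers a much larger class of algorithms. Ours is specific to SLAMB, but it is polynomially larger and allows arbitrary adaptive masks.

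## 3. Motivation and Insights

**A scalar counterexample.** Theorem 4.1 of Xu et al. takes $\beta_1=0$, $\beta_3=1$ and $\eta=\Theta(T^{-1/2})$. It claims that the average squared gradient norm is $O(T^{-1/2})$. Take one parameter, the scaling function $\phi\equiv1$, exact gradients, and model averaging at every step. Let
$$f(x)=\sqrt{1+x^2},\qquad f^{(1)}=(2n-1)f,\qquad f^{(2)}=\dots=f^{(n)}=-f,\qquad x_1=2 .$$
The local objectives average to $f$. All assumptions of that theorem hold, with zero variance and zero model discrepancy.

While $x>0$, a synchronized step moves $x$ by $-\eta$, and any other step moves it by $+\eta(n-2)/n$. The drift is positive when $k<(n-2)/(2n-2)$, which includes $k=0.1$ for every $n\ge3$. A random walk with positive drift has a finite infimum almost surely. Hence, as $\eta\to0$, the probability of ever reaching $x\le1$ tends to zero. The expected average squared gradient is therefore at least $1/2-o(1)$.

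The published proof fails at its inequality (15). There, node-dependent normalizers are replaced by a common bound inside a sum whose terms can have different signs.

**Why the normalization matters.** Suppose that a node holds $m+e$, where $m$ is the average momentum and $e$ is supported on the skipped coordinates. If its step $U$ is a subgradient of a norm $N$ at $m+e$, then
$$\langle m,U\rangle=N(m+e)-\langle e,U\rangle\ge N(m+e)-N(e). \tag{1}$$
Near a stationary point, $e$ can be much larger than $m$. Positivity of the right side for all such $e$ has the form of the null space property in sparse and low-rank recovery (Cohen et al., 2009; Recht et al., 2011). Here it is needed only on average over the mask.

The $\ell_1$ norm and the nuclear norm tolerate many skipped entries. Under the Euclidean norm, one skipped entry can absorb the whole step. Progress is then guaranteed only with probability $k^p$, while the other steps can lose order $\sqrt{1-k}$. Balancing these two quantities gives the logarithmic threshold.

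**Why momentum is a costly repair.** Local momenta separate by $O(1-\beta_1)$ per step, so taking $\beta_1$ near one reduces the bias. Long memory also carries the iterate across ripples in the objective, where gradients are large but the net descent is small. These two effects balance at $T^{-1/3}$.

## 4. Algorithm and Main Results

**Problem setup.** We minimize $f=\frac1n\sum_{i=1}^nf^{(i)}$ over one layer $x\in\mathbb R^p$, where $n\ge3$. The hard instances extend to a network by giving its other layers zero gradients.

**Notations and definitions.**

- $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_*$ is the nuclear norm.
- $x_I$ is $x$ with the coordinates outside $I$ set to zero.
- $S_t$ is the set of coordinates skipped at step $t$. All nodes share it.
- The age $a_{t,j}\in\{0,\dots,t\}$ is the number of consecutive steps, ending at $t$, in which $j$ was skipped.
- Dropping the node index denotes the average over nodes, as in $x_t=\frac1n\sum_ix_t^{(i)}$.

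### 4.1. Masked momentum with normalized steps

Fix $\eta\in(0,1]$, $\beta=\beta_1\in[0,1)$ and $H\ge1$. All nodes start at $x_1$ with zero momentum. Step $t$ is as follows.

1. Node $i$ computes a gradient $g_t^{(i)}$ at $x_t^{(i)}$ and sets $m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)}$.
2. Outside $S_t$, the momenta are replaced by their average. Put $\hat m_t^{(i)}=m_t^{(i)}/(1-\beta^t)$.
3. Node $i$ sets $x_{t+1}^{(i)}=x_t^{(i)}-\eta U_t^{(i)}$.
4. If $H$ divides $t$, the models are averaged.

Under *Bernoulli masks*, as used by Xu et al., each coordinate is sent with probability $k\in(0,1)$. These choices are independent of each other and of everything computed before them. We write $q=1-k$, and $s=qp$ for the expected number of skipped coordinates.

We study three rules for $U$.

**Sign.** $U=\operatorname{sign}(\hat m)$, applied to the node's own momentum.

**Polar.** Here $p=r^2$ and the node's momentum is an $r\times r$ matrix. The step $U=\operatorname{polar}(\hat m)$ replaces its nonzero singular values by one.

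**SLAMB.** This is Algorithm 1 of Xu et al. without weight decay. The gradients are also averaged outside $S_t$. Let $\hat v$ be the bias-corrected moving average of their squares, with parameter $\beta_2\in[0,1)$. Each node computes
$$u=\frac{\hat m}{\sqrt{\hat v}+\epsilon},\qquad c_j=\beta_3^{a_{t,j}},\qquad \phi_I=\phi\Big(\frac{\|x_I\|\,\|u\|}{\|u_I\|}\Big),$$
$$U_j=w_j\frac{u_j}{\|u\|},\qquad w_j=\Big(c_j+\frac{1-c_j}{\sqrt n}\Big)\big(c_j\phi_{S_t^c}+(1-c_j)\phi_{S_t}\big).$$
Here $\epsilon>0$, $\beta_3\in(0,1]$, and $\phi$ clips to $[\alpha_l,\alpha_u]\subset(0,\infty)$. As usual, bias correction does not overwrite the stored moments. We set $\phi_I=\alpha_u$ if $u_I=0$, and $U=0$ if $u=0$.

### 4.2. Convergence analysis

**Assumptions.** Each $\nabla f^{(i)}$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$. The stochastic gradients are unbiased and satisfy $\|g_t^{(i)}\|_\infty\le G$. Their variance is at most $\sigma^2/T$, which corresponds to the batch size $b=T$ of Xu et al. Define
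$$\mathcal E_T(\eta,\beta)=\sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|,\qquad \mathcal E_T^*=\inf_{\eta,\beta}\mathcal E_T(\eta,\beta),$$
where the supremum is over all such instances and initial points.

Positive constants $c,C$ may depend on $n,L,\Delta,G,\sigma,H,\epsilon,\alpha_l,\alpha_u$. Except in Theorem 3, they may also depend on $p$ and $k$. They never depend on $T$, $\eta$ or $\beta$.

**Thresholds.** For $p\ge3$, put $s_p=\frac12\ln p-\frac12\ln\ln p$ and define the following ranges.

| Rule | Safe range | Unsafe range |
|---|---|---|
| Sign | $s<\frac n{2n-2}p$ | $s>\frac n{2n-2}p$ |
| Polar | $s\le0.38\sqrt p$ | $s>\frac{2n}{n-2}\sqrt p$ |
| SLAMB | $s\le s_p-1-\ln\frac{\alpha_u\sqrt n(G+\epsilon)}{\alpha_l\epsilon}$ | $s\ge s_p+\ln(28\sqrt n)$ |

**Theorem 1.** *Let $p\ge3$, and use Bernoulli masks with any of the three rules.*

*(a) In the safe range, $\mathcal E_T(T^{-1/2},\beta)\le C/((1-\beta)\sqrt T)$ for every $\beta$.*

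*(b) In the unsafe range, for every $\beta$ there is one instance with exact gradients on which, for every $\eta\in(0,1]$,*
$$\mathbb P\big(\|\nabla f(x_t)\|\ge c(1-\beta)\text{ for all }t\ge1\big)\ge\tfrac12 .$$

Since gradients are bounded, part (a) recovers the $O(T^{-1/2})$ bound on the average squared norm that Xu et al. claim.

The sign threshold is also the best possible for a broad class of rules. Part (b) holds for $s>np/(2n-2)$ under every bounded rule $U=\Phi(\hat m)$ such that $\Phi(\lambda m)=\operatorname{sign}(\lambda)\Phi(m)$ and $\langle m,\Phi(m)\rangle>0$ for $m\ne0$ (Appendix C.2).

**Tuned momentum.** The error floor in Theorem 1 vanishes as $\beta\to1$. The next theorem gives the cost of this repair.

**Theorem 2.** *In the setting of Theorem 1, with $\beta_3=1$ for SLAMB,*
$$\mathcal E_T^*=\Theta(T^{-1/2})\ \text{ in the safe range},\qquad \mathcal E_T^*=\Theta(T^{-1/3})\ \text{ in the unsafe range}.$$
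*The upper bounds hold for every $\beta_3$.*

The hard instances in Theorems 1 and 2 are sums of univariate functions, and $f$ attains its minimum. They therefore also satisfy the stronger coordinate-wise smoothness assumption of Xu et al.

**Other sparsifiers.** A *selection rule* chooses the shared set $S_t$ in any way. It may be randomized and may inspect the entire state of every node.

**Theorem 3.** *For SLAMB, the following hold with constants independent of $p$ and $k$.*

*(a) If the selection rule skips at least one coordinate at every step, then $\mathcal E_T(\eta,\beta)\ge c(1-\beta)/\sqrt p$ for all $T,\eta,\beta$.*

*(b) Let $\beta_3=1$, $k\le1/2$ and $T\ge p/k^2$, with $kp$ a positive integer. Every selection rule that sends at most $kp$ coordinates per step has*
$$\mathcal E_T^*\ge c\Big(\frac{\sqrt p}{kT}\Big)^{1/3}.$$
*Sending an independent uniform subset of size $kp$ at each step attains this bound up to a constant.*

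Theorem 3 uses an instance that is $L$-smooth but is not a sum of univariate functions.

## 5. Consequences at the Published Settings

**Layer size.** Consider a $1024\times1024$ matrix of BERT-Large on 32 nodes. SLAMB is in the unsafe range once it skips 11 of these 1,048,576 coordinates on average. The polar threshold lies between 389 and 2,185 coordinates, and the sign threshold is about 541,200. Near the SLAMB threshold, the error floor that we prove is very small and depends on $\epsilon$.

**Default parameters and the implemented variant.** At the density used in practice, the floor does not depend on $\epsilon$. The experiments of Xu et al. also use a simplified algorithm, described in their Appendix E. It forms $\hat v$ from local gradients only, and takes $U_j=w_ju_j$ with $\phi_I=\phi(\|x_I\|/\|u_I\|)$. This variant has no safe range.

**Proposition 4.** *Use Bernoulli masks.*

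*(a) For SLAMB with the BERT parameters $k=0.1$, $\beta=0.9$ and $\beta_3=0.93$, the conclusion of Theorem 1(b) holds with floor $G/(20n)$, provided $\Delta$ exceeds a constant independent of $\epsilon$.*

*(b) For the simplified variant, the conclusion of Theorem 1(b) holds for every $k\in(0,1)$.*

## 6. Conclusions

On heterogeneous data, the geometry of the normalization determines how much of the momentum can be left unsynchronized. SLAMB with fixed momentum tolerates only logarithmically many skipped coordinates per layer. Without staleness decay, tuned momentum restores convergence at the rate $T^{-1/3}$, and no shared sparsifier that always skips a coordinate improves this exponent.

These are worst-case results, and they do not contradict the reported experiments. We leave open the exact constant in the polar threshold, and tuned lower bounds for $\beta_3<1$ or varying learning rates.

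## A. Basic properties

Each of the three rules satisfies
$$\langle\hat m^{(i)},U^{(i)}\rangle\ge A\|\hat m^{(i)}\|,\qquad\|U^{(i)}\|\le B. \tag{2}$$
For the sign and polar rules, take $A=1$ and $B=\sqrt p$. For SLAMB we have $w_j\in[\alpha_l/\sqrt n,\alpha_u]$ and $0\le\hat v_j\le G^2$. We can therefore take $A=\alpha_l\epsilon/(\sqrt n(G+\epsilon))$ and $B=\alpha_u$.

Averaging preserves node means. Hence $x_{t+1}=x_t-\eta U_t$, and $\hat m_t$ does not depend on $S_t$. Each local model is within $\eta BH$ of the last averaged model. Moreover,
$$m_t^{(i)}-m_t=\big(\beta(m_{t-1}^{(i)}-m_{t-1})+(1-\beta)(g_t^{(i)}-g_t)\big)_{S_t}. \tag{3}$$
With the convention $0^0=1$, define
$$z_{t,j}=\frac{1-\beta^{a_{t,j}}}{1-\beta^t}\in[0,1].$$
This is zero outside $S_t$ and at least $1-\beta$ on $S_t$.

**Lemma A.1.** *Under Bernoulli masks, the coordinates of $z_t$ are i.i.d. Their mean $\bar z$ satisfies $\bar z\ge q(1-\beta)$ and $\mathbb Ez_{t,j}^2\le2\bar z^2/q$. If $s\ge1$, then*
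$$\mathbb E\big[\|z_t\|_1/\|z_t\|\big]\ge\sqrt{s/6},$$
*where the ratio is zero when $z_t=0$.*

*Proof.* Independence and the bound on $\bar z$ are immediate. Write $z_{t,j}=\sum_{l\ge1}d_l\mathbb 1[a_{t,j}\ge l]$. Here $d_l=(1-\beta)\beta^{l-1}/(1-\beta^t)$ for $l\le t$, and $d_l=0$ afterwards. The sequence $d_l$ is nonincreasing, and $\bar z=\sum_ld_lq^l$. Thus
$$\mathbb Ez_{t,j}^2\le2\sum_ld_l\sum_{l'\ge l}d_{l'}q^{l'}\le2\sum_ld_lq^{l-1}\bar z=2\bar z^2/q.$$
It follows that $\mathbb E\|z_t\|^2\le(2/s)(p\bar z)^2$ and $\mathbb E\|z_t\|_1^2\le(1+2/s)(p\bar z)^2$. For $s\ge1$, two applications of Cauchy–Schwarz give
$$(p\bar z)^2\le\mathbb E\frac{\|z_t\|_1}{\|z_t\|}\cdot\mathbb E\big[\|z_t\|_1\|z_t\|\big]\le\mathbb E\frac{\|z_t\|_1}{\|z_t\|}\cdot\sqrt{6/s}\,(p\bar z)^2.\qquad\square$$

## B. Upper bounds

**Lemma B.1.** *In the safe range there is a constant $\mu>0$ such that $\mathbb E_{S_t}\langle\hat m_t,U_t\rangle\ge\mu\|\hat m_t\|$.*

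*Proof.* Write $m=\hat m_t$ and $S=S_t$. Every local momentum equals $m$ outside $S$.

*Sign.* If $m_j\ne0$, at least one local momentum has the sign of $m_j$. Hence $m_jU_{t,j}\ge-\frac{n-2}n|m_j|$ on $S$, while $m_jU_{t,j}=|m_j|$ outside $S$. We can take $\mu=k-q(n-2)/n>0$.

*Polar.* Let $I$ and $J$ be the sets of rows and columns that meet $S$. A local momentum is $m+e$, with $e$ supported on $I\times J$. Deleting the two off-diagonal blocks of a matrix does not increase its nuclear norm. So (1) gives
$$\langle m,U_t^{(i)}\rangle\ge\|m_{I^c\times J^c}\|_*+\|m_{I\times J}+e\|_*-\|e\|_*\ge\|m_{I^c\times J^c}\|_*-\|m_{I\times J}\|_*.$$
Since $\mathbb E\,m_{I^c\times J^c}=k^{2r-1}m$, Jensen's inequality bounds the mean of the first term below by $k^{2r}\|m\|_*$. For the second term, take a singular value decomposition $m=\sum_l\lambda_lu_lv_l^\top$. Cauchy–Schwarz gives
$$\mathbb E\|m_{I\times J}\|_*\le\sum_l\lambda_l\,\mathbb E\big[\|(u_l)_I\|\,\|(v_l)_J\|\big]\le(1-k^r)\|m\|_*.$$
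As $k^r\ge1-qr\ge0.62$, we can take $\mu=k^{2r}+k^r-1>0$.

*SLAMB.* Outside $S$, the coordinate $U_{t,j}^{(i)}$ has the sign of $m_j$. By (2),
$$\langle m,U_t^{(i)}\rangle\ge A\|m\|\,\mathbb 1[S=\emptyset]-B\|m_S\|.$$
We can therefore take $\mu=Ak^p-B\sqrt q$, once we check that it is positive. In the safe range $s\le\frac12\ln p$, so $q\le1/2$ and $pq^2<1$. Consequently,
$$k^p\ge e^{-s-pq^2}>e^{-s-1}\ge(B/A)\sqrt{\ln p/p}\ge(B/A)\sqrt q.\qquad\square$$

**Proposition B.2.** *Put $D=\frac1{\eta T}+\frac\eta{1-\beta}+\frac1{\sqrt T}$. With Bernoulli masks in the safe range, $\mathcal E_T(\eta,\beta)\le CD$. For every $k$, with Bernoulli masks or independent uniform subsets of size $kp$,*
$$\mathcal E_T(\eta,\beta)\le C\Big(D+\frac{\sqrt p}k\Big(1-\beta+\frac{\ln(eT)}T\Big)\Big). \tag{4}$$
*For SLAMB, the constant in (4) is independent of $p$ and $k$.*

*Proof.* The vector $\hat m_t$ is a convex combination of $g_1,\dots,g_t$ with mean lag at most $\beta/(1-\beta)$. Therefore
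$$\mathbb E\|\hat m_t-\nabla f(x_t)\|\le\frac\sigma{\sqrt T}+2LB\eta H+\frac{LB\eta}{1-\beta}\le CD. \tag{5}$$
Smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),U_t\rangle+L\eta^2B^2/2.$$
Summing over $t$ and using (5), we obtain
$$\frac1T\sum_t\mathbb E\langle\hat m_t,U_t\rangle\le CD. \tag{6}$$
Lemma B.1, (5) and (6) prove the first claim.

For the second claim, put $e_t^{(i)}=\hat m_t^{(i)}-\hat m_t$. By (2),
$$\langle\hat m_t,U_t^{(i)}\rangle\ge A\|\hat m_t\|-(A+B)\|e_t^{(i)}\|.$$
By (3), $|e_{t,j}^{(i)}|\le2Gz_{t,j}$. We also have
$$z_{t,j}\le a_{t,j}\frac{1-\beta}{1-\beta^t}\le a_{t,j}\Big(1-\beta+\frac1t\Big).$$
Under either mask distribution the age is a truncated geometric variable, so $\mathbb Ea_{t,j}^2\le2/k^2$. Hence $\mathbb E\|e_t^{(i)}\|\le3G\sqrt p\,(1-\beta+1/t)/k$. Combining this with (5) and (6) proves (4). $\square$

Theorem 1(a) follows by taking $\eta=T^{-1/2}$.

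## C. Lower bounds

### C.1. The linear model

Let $0<\gamma\le\zeta\le G/n$. Set $\zeta_1=(n-1)\zeta$ and $\zeta_2=\dots=\zeta_n=-\zeta$. In the *linear model*, node $i$ always receives the gradient $\gamma+\zeta_i$ in each *active* coordinate, and zero in the others. All coordinates are active unless we say otherwise. For SLAMB, the model also fixes every $\phi_I$ at $\alpha_u$.

By (3), each active coordinate satisfies
$$\hat m_{t,j}^{(i)}=\gamma+\zeta_iz_{t,j}. \tag{7}$$
The average gradient is $\gamma>0$, so a negative $U_{t,j}$ moves uphill. The next lemma converts an uphill drift into a valid instance.

**Lemma C.1.** *Use Bernoulli masks. Suppose that, in the linear model, $U_{t,j}\le Y_{t,j}$ for every $t$ and every active $j$. Suppose that $Y_{t,j}$ is a function of $t$ and the age vector $a_t$, with $|Y_{t,j}|\le2B$ and $\mathbb EY_{t,j}\le-\nu<0$.*

*Then there is $R=R(\nu,k,p,B)$ with the following property. If*
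$$p\big(\gamma(R+BH)+\gamma^2/(2L)\big)\le\Delta, \tag{8}$$
*there is a separable instance with exact gradients on which, for every $\eta\le1$, we have $\|\nabla f(x_t)\|\ge\gamma$ for all $t$ with probability at least $1/2$.*

*Proof.* A step with $S_t=\emptyset$ resets all ages and has probability $k^p$. Coupling two copies of the age process through the same later masks gives
$$|\operatorname{Cov}(Y_{t,j},Y_{t',j})|\le8B^2(1-k^p)^{|t-t'|}.$$
Thus $\Sigma_t=\sum_{t'\le t}Y_{t',j}$ has variance at most $Vt$, where $V=16B^2/k^p$. Chebyshev's inequality gives
$$\mathbb P(\Sigma_{l^2}>-\nu l^2/2)\le4V/(\nu^2l^2).$$
Choose $l_0$ so that these bounds sum to at most $1/(2p)$ over $l\ge l_0$, and so that $2B(2l+1)\le\nu l^2/2$ for $l\ge l_0$. Put $R=2Bl_0^2$. With probability at least $1/2$, we then have $\Sigma_t\le R$ for all $t$ and all active $j$.

Define $h$ by setting $h'=\gamma$ on $[-R-BH,\infty)$. To the left of this interval, let $h'$ fall to zero at rate $L$ and then stay zero. Put $X=R+BH+3\alpha_u$, with $\alpha_u=0$ for rules that have no clipping. Take
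$$x_1=X\mathbf 1,\qquad f^{(i)}(x)=\sum_{j\text{ active}}\big(h(x_j-X)+\zeta_ix_j\big).$$
These functions are $L$-smooth, and their partial derivatives are bounded by $n\zeta\le G$. Their average attains its minimum, and (8) bounds the initial gap.

On the event above, the true run agrees with the linear model by induction on $t$. Indeed, every averaged model has active coordinates at least $X-R$, so every local model has active coordinates at least $X-R-BH$. Hence $h'=\gamma$ at every query. For SLAMB, all coordinates are at least $3\alpha_u$. Since $\|u\|/\|u_I\|\ge1$, every $\phi_I$ equals $\alpha_u$. $\square$

### C.2. Proof of Theorem 1(b)

For each rule we verify Lemma C.1 for all $\gamma\le c(1-\beta)$, with $\nu$ independent of $\beta$ and $\gamma$. Decreasing $c$ then ensures (8), and we take $\gamma=c(1-\beta)$.

**Sign.** Take $\zeta=G/n$, one active coordinate, and $\gamma<(1-\beta)\zeta$. By (7), $U_{t,1}=1$ if the coordinate is sent, and $U_{t,1}=-(n-2)/n$ otherwise. The mean is $k-q(n-2)/n<0$, so we can take $Y=U$. For the general rule $\Phi$ of Section 4.2, both values are multiplied by the positive number $\Phi(e_1)_1$, where $e_1$ is the first basis vector.

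**Polar.** Take $\zeta=G/n$ and $\gamma\le\theta q(1-\beta)\zeta$, with $\theta\in(0,1)$ chosen below. Nodes $2,\dots,n$ hold the matrix $-\zeta Z$, where $Z_j=z_{t,j}-\gamma/\zeta$. By Lemma A.1, the entries of $Z$ are i.i.d., with mean $\bar Z\ge(1-\theta)\bar z$ and variance at most $2\bar z^2/q$.

Set
$$\mathcal H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad\psi=\frac{\mathbf 1_{2r}}{\sqrt{2r}}.$$
Let $\Lambda$ be a real random variable whose law is defined by $\mathbb EF(\Lambda)=\mathbb E\,\psi^\top F(\mathcal H)\psi$. Direct computation gives
$$\mathbb E\Lambda=r\bar Z,\qquad \mathbb E\Lambda^2=\frac{\mathbb E\big(\|Z\mathbf 1_r\|^2+\|Z^\top\mathbf 1_r\|^2\big)}{2r}=r^2\bar Z^2+r\operatorname{Var}Z_j.$$
By Cantelli's inequality,
$$\mathbb P(\Lambda\le0)\le P:=\frac1{1+(1-\theta)^2qr/2}.$$
Since $qr=s/\sqrt p>2n/(n-2)$, we can fix $\theta$ so that $P<(n-2)/(2n-2)$.

The off-diagonal blocks of $\operatorname{sign}(\mathcal H)$ are $\operatorname{polar}(Z)$ and its transpose. Hence
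$$\mathbb E\,\mathbf 1_r^\top\operatorname{polar}(Z)\mathbf 1_r=r\,\mathbb E\operatorname{sign}\Lambda\ge r(1-2P).$$
The step of node 1 has operator norm at most one, so its entries sum to at most $r$. Therefore
$$\sum_j\mathbb EU_{t,j}\le\frac rn\big(1-(n-1)(1-2P)\big)<0.$$
By symmetry under row and column permutations, all entries have the same mean. We can again take $Y=U$.

**SLAMB.** Take $\zeta=\min\{G,\epsilon/10\}/n$. Then $\sqrt{\hat v_j}\le\epsilon/10$, and so
$$U_{t,j}=\frac{w_j}n\sum_i\vartheta_{ij}\frac{\hat m_{t,j}^{(i)}}{\|\hat m_t^{(i)}\|},\qquad\vartheta_{ij}\in[1/1.1,\,1.1]. \tag{9}$$
The weight $w_j\in[\alpha_u/\sqrt n,\alpha_u]$ is common to all nodes and depends only on $a_{t,j}$. Let $Y_{t,j}$ be the maximum of (9) over these values of $\vartheta_{ij}$. It is a function of $t$ and $a_t$, and $|Y_{t,j}|\le1.1B$.

Write $z=z_t$ and $\theta=1/(200\sqrt n)$. We claim that, for any sequence of masks,
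$$z\ne0\ \text{ and }\ \gamma\le\theta\zeta\|z\|_1/p\quad\Longrightarrow\quad\sum_jY_{t,j}\le-\frac{\alpha_u}{5\sqrt n}\frac{\|z\|_1}{\|z\|}. \tag{10}$$

To prove this, note that $\hat m_t^{(i)}/|\zeta_i|=\operatorname{sign}(\zeta_i)z+(\gamma/|\zeta_i|)\mathbf 1$ by (7). The last term has $\ell_1$ norm at most $\theta\|z\|_1$ and Euclidean norm at most $\theta\|z\|$. Consequently,
$$\Big\|\frac{\hat m_t^{(i)}}{\|\hat m_t^{(i)}\|}-\operatorname{sign}(\zeta_i)\frac z{\|z\|}\Big\|_1\le\frac{2\theta}{1-\theta}\frac{\|z\|_1}{\|z\|}\le4\theta\frac{\|z\|_1}{\|z\|}.$$
For $n\ge3$ we also have
$$\frac1n\sum_i\vartheta_{ij}\operatorname{sign}(\zeta_i)\le\frac1n\Big(1.1-\frac{n-1}{1.1}\Big)\le-0.23.$$
Summing (9) over $j$ therefore gives at most $\alpha_u(-0.23/\sqrt n+4.4\theta)\|z\|_1/\|z\|$, for every choice of the $\vartheta_{ij}$. This proves (10).

Now let $\gamma\le\theta\zeta(1-\beta)/p$. Then (10) applies whenever $S_t\ne\emptyset$. If $S_t=\emptyset$, then $\sum_jY_{t,j}\le1.1\alpha_u\sqrt p$.

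In the unsafe range we have $s\ge1$ and $s\ge s_p\ge\frac14\ln p$. Hence
$$k^p\le e^{-s}\le\frac1{28\sqrt n}\sqrt{\frac{\ln p}p}\le\frac1{14\sqrt n}\sqrt{\frac sp}.$$
Lemma A.1 now yields
$$\sum_j\mathbb EY_{t,j}\le\alpha_u\sqrt{\frac sn}\Big(\frac{1.1}{14}-\frac1{5\sqrt6}\Big)<0.$$
All coordinates have the same mean by symmetry, so Lemma C.1 applies. $\square$

### C.3. The cost of long memory

**Lemma C.2.** *For each rule, with $\beta_3=1$ for SLAMB, and for arbitrary masks,*
$$\mathcal E_T(\eta,\beta)\ge c\,(1+(1-\beta)T)^{-1/2},$$
*where $c$ depends only on $L,\Delta,G$.*

*Proof.* Give every node the same objective $F(y)$, where $y$ is the displacement of the first coordinate from its initial value. For SLAMB, start at $\alpha_u\mathbf 1$. While the momentum is negative, every node increases $y$ by a fixed length $\ell$, whatever the masks are. Here $\ell=\eta\alpha_u$ for SLAMB and $\ell=\eta$ otherwise.

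Let $\rho=c_0(1+(1-\beta)T)^{-1/2}$ with $c_0\le G/3$. We construct $F$ so that $y_t=(t-1)\ell$.

*Case 1: $\ell\ge2\pi\rho/L$.* We hide the ascent between queries, as in the deterministic lower bound of Chewi et al. (2023). Put
$$N=\lfloor L\ell/(2\pi\rho)\rfloor,\qquad F'(y)=-\rho\cos(2\pi Ny/\ell).$$
This function is $L$-smooth, its initial gap is at most $2\rho^2/L$, and $F'(y_t)=-\rho$ for all $t$.

*Case 2: $\ell<2\pi\rho/L$.* Put $N=\lceil\pi\rho/(L\ell)\rceil$, so that $N\ell\le3\pi\rho/L$. Let $\tau=2\rho$ if $T<2N$ or $(1-\beta)N\ge1$. Otherwise let $\tau=2\rho(1-\beta)N$. Define
$$F'(y)=-\tau-\rho\sin\frac{\pi(y/\ell+1/2)}N\qquad(0\le y\le T\ell).$$
On both sides of this interval, bring $F'$ to zero at rate $L$ and keep it there. Then $F$ is $L$-smooth, attains its minimum, and satisfies $|F'|\le3\rho\le G$.

In every subcase, $\tau T\le\rho N(4+2(1-\beta)T)$. The initial gap is therefore at most
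$$\tau T\ell+\frac{2\rho N\ell}\pi+\frac{9\rho^2}{2L}\le\frac{50\rho^2(1+(1-\beta)T)}L=\frac{50c_0^2}L.$$
Taking $c_0^2\le L\Delta/50$ makes the instances of both cases admissible.

If $\tau=2\rho$, then $F'\le-\rho$ along the trajectory, and we are done.

Otherwise, put $\omega_t=\sin(\pi(t-1/2)/N)$. The first $N$ terms lie in $(0,1]$, and $\omega_{t+N}=-\omega_t$. So the partial sums $W_t$ lie in $[0,N]$. Let $Q_t=\sum_{l=0}^{t-1}\beta^l$. Summation by parts gives
$$\sum_{l=1}^t\beta^{t-l}\omega_l=W_t-(1-\beta)\sum_{l=1}^{t-1}\beta^{t-1-l}W_l\ge-(1-\beta)NQ_t.$$
By induction on $t$, it follows that
$$-\frac{m_t}{1-\beta}\ge Q_t\big(\tau-\rho(1-\beta)N\big)>0,$$
which confirms the trajectory.

Finally, pair steps $t$ and $t+N$. Over a full period of $2N$ steps, the gradient magnitudes sum to at least
$$2\rho\sum_{t=1}^N\omega_t=\frac{2\rho}{\sin(\pi/(2N))}\ge\frac{4N\rho}\pi.$$
Since $T\ge2N$, full periods cover at least half of the steps. The average gradient magnitude is thus at least $\rho/\pi$. $\square$

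### C.4. Proof of Theorem 2

In the safe range, Theorem 1(a) with $\beta=0$ gives the upper bound. Lemma C.2 gives $\mathcal E_T^*\ge c(1+T)^{-1/2}$.

In the unsafe range, Theorem 1(b) and Lemma C.2 give
$$\mathcal E_T(\eta,\beta)\ge c\max\{1-\beta,\ (1+(1-\beta)T)^{-1/2}\}\ge cT^{-1/3}/\sqrt2.$$
The last step follows by comparing $1-\beta$ with $T^{-1/3}$. The matching upper bound is (4) with $1-\beta=T^{-1/3}$ and $\eta=T^{-2/3}$. $\square$

### C.5. Proof of Theorem 3

Suppose that the selection rule guarantees $\|z_t\|_1\ge\delta p$ at every step, for some $\delta>0$. Take $\zeta$ and $\theta$ as in (10), and let $\gamma\le\theta\zeta\delta$.

Let $h'=\gamma\sqrt p$ on $[-BH,\infty)$. To the left, let $h'$ fall to zero at rate $L$ and stay zero. Take
$$x_1=(\alpha_u+BT)\mathbf 1,\qquad f^{(i)}(x)=h\Big(\frac{\langle\mathbf 1,x-x_1\rangle}{\sqrt p}\Big)+\zeta_i\langle\mathbf 1,x\rangle.$$
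The initial gap is $\gamma\sqrt p\,BH+\gamma^2p/(2L)$. So the instance is admissible when $\gamma\sqrt p$ is below a constant independent of $p$ and $k$.

Every local coordinate stays at least $\alpha_u$ for $T$ steps, so every $\phi_I$ equals $\alpha_u$. While the run agrees with the linear model, (10) shows that $\langle\mathbf 1,x_t\rangle$ increases. The local models are within $BH$ of an averaged model, and hence stay where $h$ is linear. By induction, $\|\nabla f(x_t)\|=\gamma\sqrt p$ for all $t\le T$. Taking the largest permitted $\gamma$ gives
$$\mathcal E_T(\eta,\beta)\ge c\min\{1,\delta\sqrt p\}. \tag{11}$$
Part (a) follows with $\delta=(1-\beta)/p$.

For part (b), put $l=\lfloor1/(2k)\rfloor\ge1/(4k)$. At least $p/2$ coordinates were skipped in each of the last $\min\{l,t\}$ steps. Each such coordinate satisfies
$$z_{t,j}\ge1-\beta^l\ge\tfrac12\min\{1,l(1-\beta)\}.$$
We can thus take $\delta=\frac1{16}\min\{1,(1-\beta)/k\}$.

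Put $K=\sqrt p/k$ and $\rho=(K/T)^{1/3}\le1$. If $K(1-\beta)\ge\rho$, then (11) gives $\mathcal E_T\ge c\rho$. Otherwise $(1-\beta)T<\rho^{-2}$, and Lemma C.2 gives the same conclusion.

For uniform subsets, apply (4) with $1-\beta=\rho/K$ and $\eta=\rho^2/K$. Since $T\ge K^2$, we have $\rho\le T^{-1/6}$. Hence $K\ln(eT)/T=\rho^3\ln(eT)\le C\rho$. Every other term in (4) is also $O(\rho)$. $\square$

## D. Proof of Proposition 4

*(a)* Take one active coordinate, $\zeta=G/n$, and $\gamma=\zeta/20<(1-\beta)\zeta$. Then $u/\|u\|=\pm e_1$, whatever $\hat v$ and $\epsilon$ are. If the coordinate is sent, then $U_{t,1}=\alpha_u$. Otherwise $U_{t,1}\le-\frac13\alpha_u\beta_3^{a_{t,1}}$.

Truncating the age at $t$ only increases $\beta_3^{a}$, so
$$\mathbb E\big[\beta_3^{a_{t,1}}\mathbb 1[a_{t,1}\ge1]\big]\ge\frac{kq\beta_3}{1-q\beta_3}>\frac12.$$
Hence $\mathbb EU_{t,1}\le\alpha_u(1/10-1/6)<0$. Lemma C.1 applies with $Y=U$, and condition (8) does not involve $\epsilon$.

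*(b)* Take $\zeta=G/n$ and $\gamma\le\zeta/2$. In the linear model, $\sqrt{\hat v_j^{(i)}}=|\gamma+\zeta_i|$, so $|u_j^{(i)}|\le3$. The simplified trust ratios therefore clip to $\alpha_u$ whenever all coordinates are at least $3\alpha_u$. The proof of Lemma C.1 then applies with $B=3\alpha_u\sqrt p$.

The averaged step is
$$U_{t,j}=\frac{w_j}n\sum_i\frac{\gamma+\zeta_iz_{t,j}}{|\gamma+\zeta_i|+\epsilon}.$$
At $\gamma=0$ it equals $-c_1w_jz_{t,j}$, where
$$c_1=\frac{(n-1)\zeta}n\Big(\frac1{\zeta+\epsilon}-\frac1{(n-1)\zeta+\epsilon}\Big)>0.$$
The expression is Lipschitz in $\gamma$, uniformly over $z_{t,j}\in[0,1]$. By Lemma A.1,
$$\mathbb EU_{t,j}\le-c_1\alpha_uq(1-\beta)/\sqrt n+C\gamma.$$
For $\gamma\le c(1-\beta)$, this is a negative drift, but it shrinks with $1-\beta$. We rescale to obtain a value of $R$ independent of $\beta$.

Since $z_{t,j}\ge(1-\beta)\mathbb 1[j\in S_t]$, for small enough $c$ we have
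$$U_{t,j}\le(1-\beta)\,\frac{c_1\alpha_u}{\sqrt n}\Big(\frac q2-\mathbb 1[j\in S_t]\Big)=:(1-\beta)Y_{t,j}.$$
The variables $Y_{t,j}$ are bounded by $B$ and have a negative mean independent of $\beta$. The first paragraph of the proof of Lemma C.1 bounds all their partial sums by some $R$ independent of $\beta$, with probability at least $1/2$. The partial sums of $U_{t,j}$ are then also at most $R$. The rest of that proof gives the floor $c(1-\beta)$. $\square$
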